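# Flexibility and Rigidity of Learned Sparse Grid Quadrature Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to integrate (LtI) computes expected values by pushing the $m$ nodes of a Clenshaw–Curtis sparse grid through a transport map. Only diagonal diffeomorphisms preserve the space $C^k_{\rm mix}$, and the rate $m^{-k}$ (up to logarithms) has therefore been regarded as unavailable for non-product targets. We show that its availability depends on the regularity of the transport, with the threshold at $C^1$. In the *rigid regime*, every non-diagonal $C^{1,\alpha}$-diffeomorphism loses a power of $m$ when $k>1/\alpha$, already on compactly supported integrands. In the *flexible regime*, every $C^1$-diffeomorphism is a $C^1$-limit of diffeomorphisms with the same target that attain the rate $m^{-k}(\log m)^{O(k)}$ on such integrands. One map serves all $m$ and all $k$, and the quadrature weights are unchanged. A Lipschitz transport does the same without any support condition. Consequently, for every target with a positive $C^1$ density, a single map learned from $n$ samples has error $m^{-k}(\log m)^{O(k)}+O(n^{-1/2})$.

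## 1. Introduction

Expected values of expensive simulation outputs are a basic object of uncertainty quantification. For product measures on $[0,1]^d$, sparse grids with $m$ nodes integrate functions with bounded mixed derivatives of order $k$ at the rate $m^{-k}$, up to logarithms [17]. Input distributions with dependent coordinates are not covered by this theory. The *learning to integrate* (LtI) method of Ernst, Gottschalk, Kowalewitz and Krüger [8] treats them by learning a map $\Phi$ that transports a product measure $\nu$ to the target $\mu$. The sparse grid rule is then applied to $f\circ\Phi$, where $f$ is the quantity of interest.

Gottschalk, Partow and Riedlinger [10] proved that LtI is consistent. They obtained the mixed rate $m^{-k}$ for product targets and the isotropic rate $m^{-k/d}$ in general. They also showed that a $C^1$-diffeomorphism preserving $C^k_{\rm mix}$ is diagonal up to a permutation of coordinates. From this they inferred that no transport can deliver the mixed rate for a non-product target [10, Sections 4.3 and 8]. However, mixed regularity of $f\circ\Phi$ is only a sufficient condition for a small quadrature error. Whether LtI must suffer from the curse of dimensionality in its rate was thus left undecided.

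Other work on transported rules goes back to Hlawka and Mück [12]. It obtains fast rates by verifying regularity of $f\circ\Phi$, which requires more than mixed smoothness of $f$ [4, 13, 15]; see also [14] and the problem posed in [13, Remark 3.11]. A second line of work dispenses with the transport and constructs a new point set for each budget. This gives first-order rules for general measures [1, 2] and polynomially exact rules with prescribed weights on manifolds [7].

The present paper decides the question for a fixed exact transport. There are two regimes.

In the *rigid regime* of $C^{1,\alpha}$-diffeomorphisms, we prove the obstruction anticipated in [10]. For $k>1/\alpha$, every non-diagonal map loses a power of $m$ (Theorem 3.1).

In the *flexible regime* of $C^1$-diffeomorphisms, the obstruction disappears. After an arbitrarily $C^1$-small, volume-preserving change of variables, any transport attains the mixed rate on compactly supported integrands, for all levels and all $k$ simultaneously (Theorem 5.6). With an additional tent transformation, as used for lattice rules [11], the support condition can be dropped. The transport is then Lipschitz but no longer injective.

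This dichotomy resembles the one for isometric embeddings [5, 16]. As in that theory, the flexible map arises from infinitely many perturbations on decreasing scales. Ours start from a random smooth scrambling that is unbiased, in the spirit of Owen's scrambled nets [18]. We select its outcome by vector balancing, following [3, 6, 9]. The remaining error is cancelled scale by scale by moving isolated nodes of the grid.

Section 2 fixes notation and collects properties of the sparse grid. Section 3 states the rigidity theorem. Section 4 introduces the perturbations, and Section 5 proves the flexibility theorem. Section 6 derives a PAC bound, and Section 7 discusses open questions. The proof of rigidity and three auxiliary proofs are given in Appendices A and B.

## 2. Sparse Grid Quadrature on the Cube

### 2.1. Transported Quadrature Rules

Throughout, $d\ge2$, and $\nu$ is Lebesgue measure on $[0,1]^d$ or on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We set $\|f\|_{C^k_{\rm mix}}=\max_{\beta_1,\dots,\beta_d\le k}\|\partial^\beta f\|_\infty$. Boxes are axis-parallel, and the constants $c,C>0$ may change from line to line.

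Let $I_0$ be the midpoint rule on $[0,1]$. For $j\ge1$, let $I_j$ be the Clenshaw–Curtis rule with nodes $x(\theta)=(1-\cos\theta)/2$, where $\theta\in\pi2^{-j}\{0,\dots,2^j\}$. We regard rules as signed measures, put $I_{-1}=0$, and define
$$
\Delta_j=I_j-I_{j-1},\qquad \Delta_b=\Delta_{b_1}\otimes\dots\otimes\Delta_{b_d},\qquad S_\ell=\sum_{b\in\mathbb N_0^d,\ |b|\le \ell}\Delta_b .
$$
Here $|b|=\sum b_i$. For $\ell\ge1$, the grid $\Gamma_\ell$ of $S_\ell$ has $m$ nodes with $2^\ell\le m\le C\ell^{d-1}2^\ell$. The total variation of $S_\ell$ is at most $C\ell^d$. We write $w_\ell(x)=S_\ell(\{x\})$.

For a map $\Phi$ with $\Phi_*\nu=\mu$, the *quadrature error* of LtI is
$$
\varepsilon_\ell(\Phi,f)=\Big|\int f\,d\mu-\sum_{x\in\Gamma_\ell}w_\ell(x)f(\Phi(x))\Big|=|(\nu-S_\ell)(f\circ\Phi)|.
$$

### 2.2. Weights and Discrepancy

Let $n=2^j$. The weight of $x(\theta)$ in $I_j$ is
$$
\frac1n\Big(1-\sum_{i=1}^{n/2}\frac{2\cos 2i\theta}{4i^2-1}\Big),
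$$
where the last summand is halved, and the whole weight is halved at the endpoints [21]. By comparison with the Fourier series of $|\sin\theta|$,
$$
I_j(\{x(\theta)\})=\pi2^{-j-1}\sin\theta+O(4^{-j}). \tag{2.1}
$$
Thus $|I_j(J)-|J||\le C2^{-j}$ for every interval $J$. Summing $\nu-S_\ell=\sum_{|b|>\ell}\Delta_b$ gives, for all intervals $J$ and boxes $B$,
$$
|\Delta_j(J)|\le C2^{-j},\qquad |S_\ell(B)-\nu(B)|\le C\ell^{d-1}2^{-\ell}. \tag{2.2}
$$
These bounds persist when the rules are projected to the torus. Degenerate boxes are allowed, so the second bound also controls individual weights.

### 2.3. Layers of Isolated Nodes

For large $j$, fix $b(j)\in\mathbb N^d$ with $|b(j)|=j$ and entries differing by at most one. The *layer* $\mathcal C_j$ consists of the points $x=(x(\theta_i))_i\in[j^{-3},1-j^{-3}]^d$ for which each $\theta_i$ is an odd multiple of $\pi2^{-b_i(j)}$.

On this layer $\sin\theta_i\ge j^{-2}$. It is therefore a tensor grid with spacings between $cj^{-2}2^{-j/d}$ and $C2^{-j/d}$. For $x\in\mathcal C_j$ put
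$$
w(x)=\prod_{i=1}^d\pi2^{-b_i(j)-1}\sin\theta_i\in[j^{-2d}2^{-j},\,C2^{-j}].
$$
Define numbers $c_i$ by
$$
c(t)=\sum_{i\ge0}c_it^i=\frac{(1-t)^{d-1}}{(1-t/2)^d},\qquad\text{so that}\quad |c_i|\le C(i+1)^{d-1}2^{-i}. \tag{2.3}
$$

**Lemma 2.1 (Isolation and weights).** *Let $x\in\mathcal C_j$ and $\ell\ge j$. Then $x\notin\Gamma_{j-1}$, and*
$$
\operatorname{dist}(x,\Gamma_\ell\setminus\{x\})\ge cj^{-2}2^{-j/d}2^{j-\ell},\qquad |w_\ell(x)-c_{\ell-j}w(x)|\le Cj^22^{-j/d}w(x).
$$
*The distance may be taken on the torus.*

*Proof.* The coordinate $x_i$ first appears in $I_{b_i(j)}$, which gives the first claim.

Let $x'\in\Gamma_\ell\setminus\{x\}$. The levels at which its coordinates first appear sum to at most $\ell$. Hence some coordinate $x_i'\ne x_i$ appears by level $b_i(j)+\ell-j$, and $|\theta_i-\theta_i'|\ge\pi2^{-b_i(j)-\ell+j}$. Now use
$$
|x_i-x_i'|=\sin\tfrac{\theta_i+\theta_i'}2\,\sin\tfrac{|\theta_i-\theta_i'|}2,\qquad \sin\tfrac{\theta_i+\theta_i'}2\ge\tfrac12\sin\theta_i .
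$$
Paths from $x$ across the boundary have length at least $j^{-3}$, so the bound holds on the torus too.

By (2.1), the weight of $x_i$ in $I_{b_i(j)+n}$ is the $i$-th factor of $w(x)$ times $2^{-n}(1+O(j^22^{-j/d}))$. The successive differences of $(2^{-n})_{n\ge0}$ have generating function $(1-t)/(1-t/2)$. Taking the $d$-th power and then partial sums gives $c(t)$. The error terms are absolutely summable. ∎

## 3. Rigidity of $C^{1,\alpha}$ Transports

We call $\Phi$ *diagonal* if, after a permutation of the variables, each component $\Phi_i$ depends on $x_i$ alone. A diagonal map sends $\nu$ to a product measure.

**Theorem 3.1 (The mixed rate forces diagonality; proof in Appendix A).** *Let $0<\alpha\le1$, and let $k>1/\alpha$ be an integer. Let $\Phi$ be a non-diagonal $C^1$-diffeomorphism of $[0,1]^d$ that is locally $C^{1,\alpha}$ in the interior. Then there are a compact set $K\subset(0,1)^d$ and $c>0$ such that, for all large $\ell$,*
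$$
\sup_{\|f\|_{C^k_{\rm mix}}\le1,\ \operatorname{supp}f\subset K}\varepsilon_\ell(\Phi,f)\ \ge\ c\,m^{-k+\frac{k\alpha-1}{d(1+\alpha)}}(\log m)^{-(d+1)(k+1)} .
$$

The proof uses oscillations with frequency about $m^{1/d}$ in all $d$ directions, which the grid aliases. Along a hypersurface, a non-diagonal map turns one of them into a function that oscillates this fast in only $d-1$ directions. Such a function has a much smaller mixed norm.

*Remark 3.2 (NeuralODE flows).* The velocity fields in the hypothesis class of [10] lie in $W^{2,\infty}$, so their flows are $C^{1,1}$. Theorem 3.1 applies to each non-diagonal flow in this class, for every $k\ge2$.

## 4. Volume-Preserving Perturbations

### 4.1. Vortices and Random Rounds

Fix a smooth $\chi$ supported in $(-1,1)^d$ with $\chi=1$ on $[-\frac12,\frac12]^d$. For each $i$ choose $i'\ne i$, and consider the divergence-free field
$$
\partial_{i'}(\chi x_{i'})e_i-\partial_i(\chi x_{i'})e_{i'},
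$$
which equals $e_i$ on $[-\frac12,\frac12]^d$. Given a center $\xi$, a radius $r$ and a displacement $z$ with $|z|_\infty\le r/4$, combine these fields with coefficients $z_i$ and evaluate them at $(\cdot-\xi)/r$. We call the time-one flow $h$ a *vortex*. It preserves volume, is supported in $\xi+(-r,r)^d$, and translates $\xi+[-r/4,r/4]^d$ by $z$. Moreover,
$$
\|h-\mathrm{id}\|_\infty\le C|z|,\qquad \|Dh-\mathrm{Id}\|_\infty\le C|z|/r. \tag{4.1}
$$

The construction proceeds in *stages* $s\ge s_0$, with $s_0$ large and
$$
r_s=2^{-s},\qquad a_s=s^{-2}2^{-s}.
$$
Let $U_a$ be the uniform distribution on $[-a,a]^d$. A *round* of stage $s$ is the following random diffeomorphism $h$ of $\mathbb T^d$. Take a Poisson process of intensity $r_s^{-d}$ with independent marks $z\sim U_{a_s}$. Keep the points that have no other point within sup-distance $2r_s$ (Matérn thinning). At each kept point apply the vortex with radius $r_s$ and displacement $z$. These vortices have disjoint supports.

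A round has three properties.

- The value $h(x)$ depends only on the marked points within sup-distance $3r_s$ of $x$.
- The law of $h(x)-x$ does not depend on $x$.
- This law dominates $p_0U_{a_s}$, where $p_0=2^{-d}e^{-6^d}$.

For the last property, note that $p_0$ is the probability that $x+[-3r_s,3r_s]^d$ contains exactly one point and that this point lies in $x+[-r_s/4,r_s/4]^d$.

Each stage has $R$ rounds, where $R=R(d)$ satisfies $(1-p_0)^R\le8^{-d}$. At any moment, $\kappa$ denotes the convolution of the displacement laws of all rounds still to come.

**Lemma 4.1 (Smoothing).** *Throughout stage $s$, the measure $\kappa$ is supported in $[-Ca_s,Ca_s]^d$ and has density at most $Ca_s^{-d}$. For Lipschitz $F$ on $\mathbb T^d$,*
$$
\Big|\int F\,d(S_\ell*\kappa-\nu)\Big|\le C\ell^{d-1}2^{-\ell}a_s^{-d}\min\{\|F\|_1,\ a_s\|\nabla F\|_1\}.
$$

*Proof.* The support bound follows from (4.1). Write each displacement law as a mixture in which the uniform distribution has weight $p_0$. Condition on the first round after stage $s$ that uses this component. This represents $\kappa$ as a mixture of translates of $U_{a_i}$, $i>s$, in which index $i$ has weight at most $8^{-d(i-s-1)}$. Since $a_i\ge4^{s-i}a_s$, it suffices to prove the remaining bounds for $U_a$, with $a$ in place of $a_s$.

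By (2.2), the density of $\Delta_b*U_a$ is a product of univariate functions bounded by $C2^{-b_i}/a$. If $b_i\ge1$, then $\Delta_{b_i}$ has mass zero. The $i$-th factor is then the derivative of a periodic function bounded by $C2^{-b_i}$. Integrate by parts in one such variable for the second bound, and sum over $|b|>\ell$. ∎

### 4.2. Balancing Independent Choices

The next lemma makes one family of sums nearly constant while retaining concentration for a much larger family. It is a version of the self-balancing walk [3] with the small changes of measure used in online thinning [6, 9].

**Lemma 4.2 (Balancing; proof in Appendix B).** *Let $\omega_1,\dots,\omega_n$ be independent. Let $Z_i=Z_i(\omega_i)\in\mathbb R^N$ satisfy $\|Z_i\|_1\le1$, and let $Y_{i,E}=Y_{i,E}(\omega_i)\in[0,1]$ for $E$ in a finite set. Suppose that $0<\eta\le\frac12$, $L_E\ge\sum_i\mathbb EY_{i,E}$, and $\sum_Ee^{-\eta^2L_E}\le\frac18$. Then some outcome satisfies*
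$$
\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_\infty\le\frac{8\log(8nN)}\eta,\qquad \Big|\sum_i(Y_{i,E}-\mathbb EY_{i,E})\Big|\le4\eta L_E\quad\text{for all }E.
$$

## 5. Flexibility of $C^1$ Transports

### 5.1. Assumptions and Test Spaces

We treat two settings in parallel. Let $\tau\colon\mathbb T^d\to[0,1]^d$ be the tent map $\tau(u)_i=2\operatorname{dist}(u_i,\frac14+\mathbb Z)$, which preserves $\nu$.

**Assumption 5.1.** The map $T$ is a $C^1$-diffeomorphism of $[0,1]^d$, and $\mu=T_*\nu$. The map $\Psi\colon\mathbb T^d\to[0,1]^d$, the numbers $\delta_\ell$ and the sets $\Omega_\ell$ are given by one of the following.

- **(D)** $\Psi=T$ on $[0,1)^d$, $\ \delta_\ell=1/\ell$, and $\Omega_\ell=[\ell^{-2},1-\ell^{-2}]^d$.
- **(F)** $\Psi=T\circ\tau$, $\ \delta_\ell=0$, and $\Omega_\ell=[\frac14,\frac34]^d$.

In both settings $\Psi_*\nu=\mu$, and the density of $\mu$ is bounded above and below.

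*Convention on constants.* The letter $\Lambda$ denotes a power of the level or layer index under discussion. Its exponent depends only on $d$ and may change from line to line. We fix $g=g(d)$ large compared with all these exponents. Finally we fix a large $\ell_0$ and consider only indices $\ge\ell_0$. Constants depending on $g$ and on the Lipschitz constants of $T^{\pm1}$ can then be absorbed into $\Lambda$.

Let $q_\ell\to\infty$ be a nondecreasing sequence of positive integers. We take it to grow so slowly that all constants below that depend on $q_\ell$ are at most $\ell$. Put
$$
n_\ell=\lfloor\ell-10dg\log_2\ell\rfloor,\qquad D_\ell=2^{n_\ell}.
$$
Given $\ell$, let $\mathcal X_j$ be the space of continuous piecewise polynomials of degree $\le q_\ell$ on the mesh of width $2^{-j}$ that vanish outside $[\delta_\ell,1-\delta_\ell]$. Define
$$
W_\ell=\sum_{|b|\le n_\ell}\mathcal X_{b_1}\otimes\dots\otimes\mathcal X_{b_d},\qquad V_\ell=\{p\circ\Psi:p\in W_\ell\}.
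$$
The spaces $V_\ell$ increase with $\ell$ and consist of Lipschitz functions on $\mathbb T^d$.

An *atom* $\psi$ of $V_\ell$ is a Lagrange basis function of one of the tensor product spaces above, composed with $\Psi$. If this space has index $b$, put
$$
v_\psi=2^{-|b|}\ge D_\ell^{-1},\qquad t_\psi(r)=\min\{1,r2^{\max_ib_i}\}.
$$
The basis function is supported in a box of volume at most $2^dv_\psi$. Let $B_\psi$ be the preimage of that box under $\Psi$. There are at most $4^\ell$ atoms, and for $|u-u'|\le Cr$,
$$
|\psi(u)-\psi(u')|\le\Lambda t_\psi(r)\big(1_{B_\psi}(u)+1_{B_\psi}(u')\big),\qquad \sum_\psi1_{B_\psi}\le\Lambda. \tag{5.1}
$$

We measure oscillation at scale $r$ by the seminorm
$$
|P|_r=\int\|P(\cdot+z)-P\|_{L^1(\mathbb T^d)}\,dU_r(z).
$$
The triangle inequality gives $|P|_{nr}\le n|P|_r$ for $n\in\mathbb N$. If $P_1$ is a mollification of $P$ at scale $r$ and $P_0=P-P_1$, then
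$$
\|P_0\|_1+r\|\nabla P_1\|_1\le C|P|_r. \tag{5.2}
$$

**Lemma 5.2 (Approximation and expansion; proof in Appendix B).**

(a) *Let $f\in C^k_{\rm mix}$. In setting (D), assume that $f$ is supported in a compact set $K\subset(0,1)^d$. For $\ell$ large in terms of $k$ and $K$, there is $p\in W_\ell$ with*
$$
\|f-p\|_\infty\le C\ell^{d-1}D_\ell^{-k}\|f\|_{C^k_{\rm mix}},\qquad \operatorname{Lip}(p)\le C2^\ell\|f\|_{C^k_{\rm mix}},
$$
*where $C=C(d,k,K)$.*

(b) *For $r\le\ell^{-3}$, every $P\in V_\ell$ can be written as a constant plus $\sum_\psi c_\psi\psi$, with $\sum_\psi|c_\psi|v_\psi t_\psi(r)\le\Lambda|P|_r$.*

The next lemma reduces lower bounds on sampled increments to finitely many counting conditions. It is related to $L^1$-discretization on hyperbolic crosses [20].

**Lemma 5.3 (Level sets; proof in Appendix B).** *Let $a\le\ell^{-3}$ and $\pi=\nu\otimes U_a$. There is a finite family of sets $E\subset\Omega_\ell\times[-a,a]^d$ with the following properties.*

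(a) $\sum_E\exp(-\Lambda D_\ell\,\pi(E))\le2^{-\ell}$.

(b) *For each $P\in V_\ell$ there are $E$ and $\lambda\ge0$ such that $P(u+z)-P(u)\ge\lambda$ on $E$ and $\lambda\pi(E)\ge|P|_a/\Lambda$.*

(c) *For each $E$ and each Borel set $O\subset\mathbb T^d$,*
$$
\pi\big(E\cap\{u\in O,\ u+z\in O\}\big)\le\Lambda\,\pi(E)\max_\psi\frac{\nu(O\cap B_\psi)}{v_\psi}.
$$

### 5.2. Predicted Errors

We build a volume-preserving diffeomorphism $H$ of $\mathbb T^d$ by successive compositions on the right. Put
$$
s_-(j)=\lfloor j/d-3g\log_2j\rfloor,\qquad s_+(j)=\lceil j/d+2g\log_2j\rceil .
$$
We start at stage $s_0=s_-(\ell_0)$ with $H=\mathrm{id}$ and use the following schedule.

- A layer $j\ge\ell_0$ is *open* from the beginning of stage $s_-(j)$ until it is *fixed* during stage $s_+(j)$.
- A level $\ell\ge\ell_0+d$ is *open* in the stages $s_-(\ell)\le s\le\ell^2$. It is *due* if, in addition, $s\ge s_+(\ell+1)$.
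- A layer $j$ is *near* $\ell$ if $\ell-g\log_2\ell\le j\le\ell$. It is *far* from $\ell$ if $j<\ell-g\log_2\ell$.

Open indices lie between $\sqrt s$ and $2ds$, so powers of $s$ also count as $\Lambda$. If $j$ is near $\ell$, then $\ell\le j^+:=j+\lceil g\log_2(2j)\rceil$. We note that $D_{j^+}\le2^jj^{-9dg}$.

Every node $x$ of a fixed layer has a *destination* $y_x\in\mathbb T^d$. Let $S_\ell^\circ$ be $S_\ell$ with the nodes of the fixed layers near $\ell$ removed. The *predicted error* of an open level is
$$
e_\ell(P)=\int P\circ H\,d\sigma_\ell+\sum_{\substack{j\text{ fixed,}\\ \text{near }\ell}}\ \sum_{x\in\mathcal C_j}w_\ell(x)P(y_x),\qquad \sigma_\ell=S_\ell^\circ*\kappa-\nu .
$$
Thus the removed nodes are evaluated at their destinations, and the others are averaged over the future rounds. Note that $e_\ell(1)=0$.

A fixed layer $j$ has $r_s\le j^{-2g}2^{-j/d}$. Lemma 2.1 therefore gives the following separation property.

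**(S)** The cubes $x+[-r_s,r_s]^d$ around the nodes of all fixed layers are pairwise disjoint. If the layer of $x$ is not far from $\ell$, then $S_\ell^\circ*\kappa$ vanishes on the cube around $x$.

By (S), (2.2) and Lemma 4.1,
$$
|\sigma_\ell|\le\Lambda2^{-\ell}r_s^{-d}\,\nu. \tag{5.3}
$$

For an open level put $\bar r=\min\{r_s,r_{s_+(\ell+1)}\}$ and $\vartheta=r_s/\bar r$. Define
$$
\|e\|_\ell=\sup\{|e(P)|:P\in V_\ell,\ |P|_{\bar r}\le1\}.
$$
We have $|P|_{r_s}\le\vartheta|P|_{\bar r}$ and $\vartheta\le C\ell^{5g}$, and $\vartheta=1$ for due levels. By Lemma 5.2(b),
$$
e(1)=0,\quad |e(\psi)|\le\delta\,v_\psi t_\psi(r_s)\ \text{ for all atoms}\quad\Longrightarrow\quad\|e\|_\ell\le\Lambda\vartheta\delta. \tag{5.4}
$$
The function $j/d+2g\log_2j$ has slope at most $2/3$ for $j\ge\ell_0$. Hence $\vartheta\le4\cdot2^{2(\ell-j)/3}$ whenever a layer $j\le\ell$ is fixed, and so
$$
\sum_{j\text{ fixed, far from }\ell}\vartheta\,2^{j-\ell}\le C\ell^{-g/3}. \tag{5.5}
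$$

### 5.3. Predicted Counts

When layer $j$ is fixed, each $x\in\mathcal C_j$ receives a triple $(u_x,z_x,s_x)$. Its destination is initially $u_x$, and it may be switched to $u_x+z_x$ in stage $s_x$.

We compare these triples with the following law $\pi_j$. The label $s'$ is uniform on $\{s_+(j),\dots,4j^2\}$, and $(u,z)\sim\nu\otimes U_{a_{s'}}$ given $s'$. The comparison uses a family $\mathcal E_j$ of events of two kinds.

- The *lower sets* are the sets $E\times\{s'\}$, where $E$ comes from Lemma 5.3 for $V_{j^+}$ and $a=a_{s'}$.
- The *upper sets* are $\{\Psi(u)\in B\}\cup\{\Psi(u+z)\in B\}$, where $B$ is a dyadic box of volume $2^{-\lceil j-4dg\log_2j\rceil}$. There are at most $4^j$ of them, and each has probability comparable to $j^{4dg}2^{-j}$.

For a fixed layer, let $N_E$ be the number of its triples in $E$. For an open layer, define the *predicted count*
$$
N_E=\int\pi_j(E\mid u=H(x))\,d\rho_j(x),\qquad \rho_j=\sum_{x\in\mathcal C_j}\delta_x*\kappa .
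$$

By Lemma 4.1, the density of $\rho_j$ is at most $C(a_s^{-1}+j^22^{j/d})^d$. Since $H$ preserves volume, there is a factor $\Lambda_1$ of type $\Lambda$ such that
$$
\rho_j\le\Lambda_12^j\nu\quad\text{and}\quad N_E\le\Lambda_12^j\pi_j(E)\qquad\text{as long as } r_s\ge j^{-3}2^{-j/d}. \tag{5.6}
$$
When the layer is opened, $a_s$ is much larger than its spacing, and $\kappa$ dominates $p_0$ times a mixture of translates of $U_{a_s}$. So $\rho_j$ has density at least $c_*2^j$ on $[2j^{-3},1-2j^{-3}]^d$, for some $c_*=c_*(d)\in(0,1)$.

We shall maintain
$$
N_E\le2\Lambda_12^j\pi_j(E)\ \text{ for all }E\in\mathcal E_j,\qquad N_E\ge\tfrac12c_*2^j\pi_j(E)\ \text{ for lower sets}. \tag{5.7}
$$

**Lemma 5.4 (Properties of a fixed layer).** *Suppose that a fixed layer $j$ satisfies (5.7), and let $s\ge s_+(j)$.*

(a) *Let $O_j$ be the union of the balls of radius $Cr_s$ around its destinations. For every atom $\psi$ of any $V_\ell$,*
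$$
\nu(O_j\cap B_\psi)\le\Lambda r_s^d\big(2^jv_\psi+j^{4dg}\big).
$$

(b) *Let $s\le4j^2$. Every linear functional $\varphi$ on $V_{j^+}$ with $|\varphi(P)|\le|P|_{r_s}/\Lambda$ has a representation*
$$
\varphi(P)=\sum_{x\in\mathcal C_j,\ s_x=s}p_x\,w(x)\big(P(u_x+z_x)-P(u_x)\big),\qquad p_x\in[0,1].
$$

*Proof.* (a) Covering by dyadic boxes and using the upper sets, we see that any box $B$ contains at most $\Lambda(2^j|B|+j^{4dg})$ of the points $\Psi(y_x)$. The map $\Psi$ is Lipschitz on each ball. In setting (D) this holds because the construction keeps $y_x$ at distance at least $cj^{-3}$ from the boundary. Since $\mu$ has bounded density, the support box $B$ of $\psi$ satisfies
$$
\nu(O_j\cap B_\psi)\le C\int_{|\zeta|\le Cr_s}\#\{x:\Psi(y_x)\in B-\zeta\}\,d\zeta .
$$

(b) The representable functionals form a compact convex set with support function
$$
P\mapsto\sum_{s_x=s}w(x)\big(P(u_x+z_x)-P(u_x)\big)_+ .
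$$
By Lemma 5.3(b), (5.7) and $w(x)\ge j^{-2d}2^{-j}$, this is at least $|P|_{a_s}/\Lambda$. Since $|P|_{r_s}\le s^2|P|_{a_s}$, the claim follows by separation. ∎

### 5.4. Construction of the Transport

**Proposition 5.5 (Invariants).** *The stages can be carried out so that (5.7) always holds for all open and fixed layers, and*
$$
\|e_\ell\|_\ell\le\ell^{-g/4} \tag{5.8}
$$
*always holds for all open levels. At the end of each stage, $H(x)=y_x$ on all fixed layers.*

*Stage $s$ composes $H$ on the right with $R+1$ maps. Each consists of disjoint vortices of radius $r_s$ and displacement at most $Ca_s$. In setting (D), all vortices are supported in the open cube.*

*Proof.* By (4.1), maps of this form keep $\|H-\mathrm{id}\|_{C^1}\le C/s_0$. In particular, $H$ and $H^{-1}$ are $2$-Lipschitz throughout. We describe stage $s$, assuming that the invariants have held so far. Write $r=r_s$ and $t_\psi=t_\psi(r)$. Choose $\eta=s^{-A}$, with $A=A(d)$ so large that $8\eta\Lambda_1\le c_*/(4j)$ for all open layers $j$.

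*Step 1: opening.* When level $\ell$ is opened, no layer near it is fixed. Apply Lemma 4.1 to $P_0\circ H$ and $P_1\circ H$ from (5.2). This gives
$$
\|e_\ell\|_\ell\le\Lambda\vartheta2^{-\ell}r^{-d}\le\Lambda\ell^{5g-3dg}\le\Lambda\ell^{-g}.
$$
When layer $j$ is opened, $H^{-1}(\Omega_{j^+})\subset[2j^{-3},1-2j^{-3}]^d$. In setting (F) this holds because $H$ is close to the identity. In setting (D) it holds because $H$ fixes the boundary and is $2$-Lipschitz. Thus $N_E\ge c_*2^j\pi_j(E)$ for all lower sets.

*Step 2: rounds.* We perform the $R$ rounds in turn, each time replacing $H$ by $H\circ h$ and updating $\kappa$. The law of $h(x)-x$ is independent of $x$. Therefore the new $e_\ell$ and $N_E$ have the old ones as their expectations.

To select the outcome, partition $\mathbb T^d$ into cubes $Q$ of side $r$, colored by their positions modulo $8$. We choose the marked Poisson configurations $\omega_Q$ one color at a time. In between, $e_\ell$ and $N_E$ denote conditional expectations given the choices already made.

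The $3r$-neighborhoods $Q^*$ of the cubes of one color are disjoint. By locality of $h$, choosing this color changes $2^\ell e_\ell(\psi)/t_\psi$ by $\sum_Q(Z_Q-\mathbb EZ_Q)(\ell,\psi)$, where
$$
Z_Q(\ell,\psi)=\frac{2^\ell}{t_\psi}\int_{Q^*}\mathbb E\big[\psi\circ H\circ h-\psi\circ H\,\big|\,\omega_Q\big]\,d\sigma_\ell .
$$
The coordinates run over all open levels and their atoms. By (5.1) and (5.3), $\|Z_Q\|_1\le\Lambda$.

For an open layer, $\rho_j(Q^*)\le M_j:=\Lambda j^{3dg}$. The change in $N_E/M_j$ is $\sum_Q(Y_{Q,E}-\mathbb EY_{Q,E})$, where
$$
Y_{Q,E}=\frac1{M_j}\int_{Q^*}\mathbb E\big[\pi_j(E\mid u=H(h(x)))\,\big|\,\omega_Q\big]\,d\rho_j(x)\in[0,1].
$$
By (5.7) we may take $L_E=2\Lambda_12^j\pi_j(E)/M_j$. For upper sets, $\eta^2L_E\ge j^{dg}/\Lambda$. For lower sets, $\eta^2L_E\ge j^{6dg}D_{j^+}\pi_j(E)/\Lambda$. Together with Lemma 5.3(a), this gives $\sum e^{-\eta^2L_E}\le\frac18$, where the sum includes all open layers.

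Apply Lemma 4.2 to $Z_Q/\Lambda$ and $Y_{Q,E}$. The logarithm in that lemma is $O(s)$. The chosen outcome changes
$$
e_\ell(\psi)\ \text{ by at most }\ \Lambda2^{-\ell}t_\psi,\qquad N_E\ \text{ by at most }\ \frac{c_*}{4j}\,2^j\pi_j(E). \tag{5.9}
$$
By (5.4), the change in $e_\ell$ has norm at most $\Lambda\vartheta2^{-\ell}D_\ell\le\Lambda\ell^{-g}$.

In setting (D), we finish each round by deleting the vortices whose closed cubes meet the boundary. On those cubes, $\rho_j$ and $P\circ H$ vanish for all open layers $j$ and all $P\in V_\ell$ with $\ell$ open. The deletion therefore changes no tracked quantity.

*Step 3: fixing.* Treat each layer with $s_+(j)=s$ in turn. Independently for $x\in\mathcal C_j$, draw $u_x$ from $H_*(\delta_x*\kappa)$, and draw $(z_x,s_x)$ from the corresponding marginal of $\pi_j$. Set $y_x=u_x$. Again, the new errors and counts have the old ones as their expectations.

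Apply Lemma 4.2 with
$$
Z_x(\ell,\psi)=\frac{2^\ell w_\ell(x)}{t_\psi}\big(\psi(u_x)-\psi(H(x))\big),\qquad Y_{x,E}=\frac{1_E(u_x,z_x,s_x)}{M_j}.
$$
Here $\ell$ runs over the open levels to which $j$ is near. By (2.2) and (5.1), $\|Z_x\|_1\le\Lambda$. With $L_E$ as before, we obtain an outcome satisfying (5.9).

*Step 4: correction.* The due levels, if there are any, form an interval $[\ell_1,\ell_2]$, and $\ell_1$ is the smallest open level. Their errors must be cancelled jointly, because the rules share nodes.

By (5.8), $|e_\ell(P)|\le s^{-g/8}|P|_r$ on $V_\ell$ for each due level. For $\ell_1\le i\le\ell$, use the Hahn–Banach theorem to extend $e_\ell|_{V_i}$ to a functional $e_{\ell,i}$ on $C(\mathbb T^d)$ with the same bound. Put $e_{\ell,\ell_1-1}=0$ and $A_{\ell,i}=e_{\ell,i}-e_{\ell,i-1}$. Then $\sum_iA_{\ell,i}=e_\ell$ on $V_\ell$, and $A_{\ell,i}$ vanishes on $V_{i-1}$ when $i>\ell_1$.

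Subtract from $t^{\ell-i+d-1}$ its Taylor polynomial of degree $d-2$ at $t=1$, and multiply by $t^{i-d+1}$. Call the result $G_{\ell,i}(t)$. It is divisible by $(1-t)^{d-1}$, and $G_{\ell,i}(t)-t^\ell$ has exponents only in $[i-d+1,i-1]$. By (2.3), $G_{\ell,i}(t)/c(t)$ is a polynomial with exponents in $[i-d+1,\ell+1]$ and coefficients bounded by $\Lambda$.

Define functionals $\varphi_j$ by
$$
\sum_j\varphi_jt^j=-\sum_{\ell_1\le i\le\ell\le\ell_2}A_{\ell,i}\,\frac{G_{\ell,i}(t)}{c(t)} .
$$
They satisfy $|\varphi_j(P)|\le\Lambda s^{-g/8}|P|_r$. Multiply by $c(t)$ and compare coefficients. The vanishing property of the $A_{\ell,i}$ gives, for each open level $\ell$,
$$
\sum_{j\le\ell}c_{\ell-j}\varphi_j=\begin{cases}-e_\ell&\text{if }\ell\text{ is due},\\ 0&\text{otherwise}\end{cases}\qquad\text{on }V_\ell. \tag{5.10}
$$

Only layers $j\in[\ell_1-d+1,\ell_2+1]$ occur. They are fixed and satisfy $s\le4j^2$. For large $g$, Lemma 5.4(b) represents each $\varphi_j$ by numbers $p_x\in[0,1]$. Apply Lemma 4.2, without any $Y$, to independent Bernoulli variables with means $p_x$, multiplied by the vectors
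$$
\big(2^jw(x)(\psi(u_x+z_x)-\psi(u_x))/t_\psi\big)_\psi .
$$
Here $\psi$ runs over the atoms of $V_{j^+}$. This replaces the $p_x$ by zeros and ones and changes each $\varphi_j(\psi)$ by at most $\Lambda2^{-j}t_\psi$. Switch the destinations of the nodes that receive a one.

The resulting change of $e_\ell$ differs from the left side of (5.10) by three terms.

- The rounding contributes at most $\Lambda2^{-j}D_{j^+}|P|_r\le\Lambda j^{-9dg}|P|_r$ per near layer, by Lemma 5.2(b).
- The true weights are $w_\ell(x)$ rather than $c_{\ell-j}w(x)$. By Lemma 2.1, (5.1) and the upper sets, the effect on an atom is at most $\Lambda2^{-j/d}2^{-j}(2^jv_\psi+j^{4dg})t_\psi\le\Lambda2^{-j/d}v_\psi t_\psi$ per near layer.
- Far layers occur in (5.10), but their destinations do not occur in $e_\ell$. By (2.3) and (5.5), the missing terms have total norm at most $\Lambda\ell^{-g/3}$.

Up to an error of norm $\Lambda\ell^{-g/3}$, this step therefore sets $e_\ell$ to zero for due levels and leaves it unchanged for the others. It does not affect the counts.

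*Step 5: pinning.* Every node of a fixed layer now satisfies $|H^{-1}(y_x)-x|\le Ca_s$. Compose $H$ on the right with the vortices of center $x$, radius $r$ and displacement $H^{-1}(y_x)-x$. They are disjoint by (S), and afterwards $H(x)=y_x$.

Consider an open level $\ell$. On a vortex whose layer is not far from $\ell$, we have $\sigma_\ell=-\nu$ by (S). Such a vortex does not change $e_\ell$, since it preserves volume. By (5.1), (5.3) and Lemma 5.4(a), a far layer $j$ changes $e_\ell(\psi)$ by at most
$$
\Lambda2^{-\ell}r^{-d}t_\psi\,\nu(O_j\cap B_\psi)\le\Lambda\big(2^{j-\ell}+\ell^{-6dg}\big)v_\psi t_\psi .
$$
By (5.4) and (5.5), the total change has norm at most $\Lambda\ell^{-g/3}$.

Consider an open layer $j$. All fixed layers have index $i<j$. If $r<j^{-3}2^{-j/d}$, then $\rho_j$ vanishes on the vortices by Lemma 2.1, and the counts do not change. Otherwise (5.6) applies. By Lemmas 5.3(c) and 5.4(a), the count of a lower set then decreases by at most
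$$
\Lambda2^j\pi_j(E)\sum_{i\text{ fixed}}r^d\big(2^i+i^{4dg}D_{j^+}\big)\le\Lambda j^{-2dg}\,2^j\pi_j(E). \tag{5.11}
$$
Here we used $r^d\le C2^{-j}j^{3dg}$ and, for $i\ge j/2$, also $r^d2^i\le i^{-2dg}$.

*Step 6: closing the induction.* While layer $j$ is open, and including the moment it is fixed, its counts undergo at most $j$ changes of type (5.9) and at most $j$ of type (5.11). With Step 1, this proves the lower bound in (5.7). The upper bound follows from (5.6) as long as $r\ge j^{-3}2^{-j/d}$. Afterwards only changes of type (5.9) occur, so it persists.

A level spends at most $\ell$ stages open but not due. During this time $\bar r$ is constant, and each stage adds at most $\Lambda\ell^{-g/3}$ to $\|e_\ell\|_\ell$. Once the level is due, the norm at most doubles between stages, and Step 4 resets it in every stage. Hence $\|e_\ell\|_\ell\le\Lambda\ell^{-g/3}$ at all times. The exponent in $\Lambda$ is independent of $g$, so (5.8) follows for large $g$. ∎

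### 5.5. Main Bound

**Theorem 5.6 (The mixed rate for non-product targets).** *For each $d\ge2$ there is $\gamma=\gamma(d)$ with the following property. Let $T$ be a $C^1$-diffeomorphism of $[0,1]^d$, and let $\mu=T_*\nu$.*

(i) *For every $\epsilon>0$ there is a $C^1$-diffeomorphism $\Phi$ of $[0,1]^d$ with $\Phi_*\nu=\mu$ and $\|\Phi-T\|_{C^1}<\epsilon$ such that*
$$
\varepsilon_\ell(\Phi,f)\le C\,m^{-k}(\log m)^{\gamma k}\,\|f\|_{C^k_{\rm mix}} \tag{5.12}
$$
*for all $k,\ell\ge1$, all compact $K\subset(0,1)^d$, and all $f\in C^k_{\rm mix}$ supported in $K$. Here $C=C(d,k,K,T,\epsilon)$.*

(ii) *There is a map $\Phi\colon[0,1]^d\to[0,1]^d$ with $\Phi_*\nu=\mu$ and $\operatorname{Lip}(\Phi)\le4\operatorname{Lip}(T)$ such that (5.12) holds for all $k,\ell\ge1$ and all $f\in C^k_{\rm mix}([0,1]^d)$. Here $C$ depends only on $d$, $k$ and a bound for the Lipschitz constants of $T^{\pm1}$.*

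*Proof.* Use setting (D) for (i) and setting (F) for (ii). Enumerate the maps from Proposition 5.5 as $h_1,h_2,\dots$. By (4.1), both $\|h_i-\mathrm{id}\|_\infty$ and $\|Dh_i-\mathrm{Id}\|_\infty$ are summable. In the formula
$$
D(h_1\circ\dots\circ h_n)=\prod_{i\le n}Dh_i\circ(h_{i+1}\circ\dots\circ h_n),
$$
each factor converges uniformly as $n\to\infty$, and the tails of the product are uniformly close to $\mathrm{Id}$. The compositions therefore converge in $C^1$ to a volume-preserving map $H_\infty$ with $\|H_\infty-\mathrm{id}\|_{C^1}\le C/s_0$. This map is a diffeomorphism. In setting (D) it is a diffeomorphism of the closed cube.

Put $\Phi=T\circ H_\infty$ in (i) and $\Phi=T\circ\tau\circ H_\infty$ in (ii). Then $\Phi_*\nu=\mu$, and the stated bounds on $\Phi$ hold if $\ell_0$ is large.

Consider level $\ell$ at the end of stage $s=\ell^2$. By (5.8), $|e_\ell(P)|\le|P|_{r_s}\le Cr_s\operatorname{Lip}(P)$ on $V_\ell$. At that moment $\|H_\infty-H\|_\infty\le Cr_s$, and $\kappa$ is supported within distance $Cr_s$ of the origin. Also $H(x)=y_x$ on the fixed layers. Consequently,
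$$
|(S_\ell-\nu)(P\circ H_\infty)|\le C\ell^d2^{-\ell^2}\operatorname{Lip}(P)\qquad(P\in V_\ell).
$$
Take $P=p\circ\Psi$ with $p$ from Lemma 5.2(a). For large $\ell$ we obtain
$$
\varepsilon_\ell(\Phi,f)\le C\big(\ell^{2d}D_\ell^{-k}+\ell^d2^{\ell-\ell^2}\big)\|f\|_{C^k_{\rm mix}} .
$$
This gives (5.12) with $\gamma=10dg+3d$. The finitely many remaining levels are absorbed into $C$. ∎

*Remark 5.7 (Admissible targets).* The theorem covers every $\mu$ with a positive $C^1$ density. Take for $T$ the Knothe–Rosenblatt map. Its inverse is the triangular map of conditional distribution functions. This inverse is $C^1$, and its diagonal derivatives are the positive conditional densities.

*Remark 5.8 (Relation to preservation of regularity).* The diagonality result of [10] is consistent with Theorem 5.6. For a non-product target, the map in (i) does not preserve $C^k_{\rm mix}$. The rate comes from cancellation in the quadrature sum.

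## 6. PAC Learnability at the Mixed Rate

For $M\ge1$, let $\mathcal T$ be the class of probability measures on $[0,1]^d$ whose densities satisfy $f_\mu\ge1/M$ and $\|f_\mu\|_{C^1}\le M$.

**Theorem 6.1 (PAC bound with one learned map).** *There is an estimator $\hat\Phi_n$, based on $n$ i.i.d. samples and satisfying $\operatorname{Lip}(\hat\Phi_n)\le C(d,M)$, with the following property. For every $\mu\in\mathcal T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Big|\int f\,d\mu-S_\ell(f\circ\hat\Phi_n)\Big|\le\Big(\underbrace{C_1m^{-k}(\log m)^{\gamma k}}_{\text{quadrature error}}+\underbrace{C_2\sqrt{\log(2/\delta)/n}}_{\text{learning error}}\Big)\|f\|_{C^k_{\rm mix}}
$$
*simultaneously for all $k,\ell\ge1$ and all $f\in C^k_{\rm mix}$. Here $C_1=C_1(d,k,M)$ and $C_2=C_2(d)$.*

*Proof.* Let $\|\cdot\|_*$ be the dual norm of the Hilbert space $H^1_{\rm mix}([0,1]^d)$. Point evaluations are uniformly bounded in this norm. The empirical measure $\mu_n$ thus satisfies $\mathbb E\|\mu_n-\mu\|_*^2\le C/n$. By the bounded differences inequality, $\|\mu_n-\mu\|_*\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

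Fix a dense sequence in $(\mathcal T,\|\cdot\|_*)$. Let $\hat\mu_n$ be its first member whose distance to $\mu_n$ is within $1/n$ of the infimum. This choice is measurable, and
$$
\|\hat\mu_n-\mu\|_*\le2\|\mu_n-\mu\|_*+1/n.
$$
Let $\hat\Phi_n$ be the map of Theorem 5.6(ii) for $\hat\mu_n$. The Knothe–Rosenblatt maps of $\mathcal T$ are uniformly bi-Lipschitz, so the constants are uniform. The triangle inequality and the embedding $C^k_{\rm mix}\subset H^1_{\rm mix}$ complete the proof. ∎

*Remark 6.2 (Comparison with naive Monte Carlo).* Accuracy $\varepsilon$ requires $\varepsilon^{-1/k}$ evaluations of $f$, up to logarithms, against $\varepsilon^{-2}$ for Monte Carlo. In [10] this complexity is obtained for product targets with $C^k$ densities. Theorem 6.1 allows dependent coordinates and needs one derivative of the density for every $k$. Its sample size is also independent of $m$.

## 7. Discussion and Outlook

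Let $\mu$ have a smooth positive density that is not a product. Theorems 3.1 and 5.6 determine when a diffeomorphic transport to $\mu$ can attain the mixed rate for all $k$ on compactly supported integrands. This is possible in the class $C^1$ and impossible in every class $C^{1,\alpha}$.

Several questions remain. For a single value of $k$, the range $0<\alpha\le1/k$ is undecided. For integrands that do not vanish near the boundary, our transport contains a fold, and we do not know whether a diffeomorphism suffices.

Finally, the results concern existence. The exponent $\gamma$ is large, we have not bounded the cost of the construction, and we make no claim that likelihood training finds these maps. Remark 3.2 suggests that a practical method would need to relax the $W^{2,\infty}$ constraint on the velocity field and to use the grid during training.

## Appendix A. Proof of the Rigidity Theorem

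Let $\Theta(y)\in(0,\pi)^d$ be the vector of angles of $\Phi^{-1}(y)$. Then $\Theta\colon(0,1)^d\to(0,\pi)^d$ is a locally $C^{1,\alpha}$ diffeomorphism. In this appendix we view $\nu$ and all rules as measures in the angle variables.

*Step 1: a column of $D\Theta$ changes direction.* Suppose that each $\partial_i\Theta$ is everywhere parallel to a fixed vector $v_i$. The $v_i$ form a basis, and the $i$-th coordinate of $\Theta$ in this basis depends only on $y_i$. So $(0,\pi)^d$ is a parallelepiped with edges parallel to the $v_i$. They must be coordinate directions, which makes $\Phi$ diagonal.

After relabeling, there are therefore points $y',y''$ at which the vectors $\partial_1\Theta$ are linearly independent.

*Step 2: resonant cubes.* Write $\ell+1=dn+n'$ with $0\le n'<d$. Put $b^*=(n+n',n,\dots,n)$ and $N=2^n$. The directions of the vectors $\zeta=(2^{n'}z_1,z_2,\dots,z_d)$ with odd integers $z_i$ are dense in the sphere. For each of the $d$ values of $n'$, fix such a vector with
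$$
\zeta\cdot\partial_1\Theta(y')>0>\zeta\cdot\partial_1\Theta(y'').
$$
Let $\omega=N\zeta$. Let $\rho$ be the largest number of the form $\pi2^{-j}$ not exceeding $(N\ell^{d+1})^{-1/(1+\alpha)}$. Then $N\rho$ grows exponentially in $\ell$.

The function $(\zeta\cdot\partial_1\Theta)\circ\Theta^{-1}$ has a zero on every sufficiently small translate of the segment $[\Theta(y'),\Theta(y'')]$. Take translates spaced $C\rho$ apart. We obtain at least $c\rho^{1-d}$ distinct open cubes $Q$ of the mesh $\rho\mathbb Z^d$ whose closures contain a zero. All of them lie in a fixed compact subset of $(0,\pi)^d$.

A rule $I_j$ with $\pi2^{-j}\ge\rho$ has no node in an open side of $Q$. By (2.1), every other $I_j$ gives such a side total variation at most $C\rho$. Hence
$$
|S_\ell|(Q)\le C\ell^d\rho^d. \tag{A.1}
$$

*Step 3: aliasing.* Let $\theta^0=\Theta(y^0)$ be the center of $Q$. Fix a smooth nonzero $\beta\ge0$ supported in $[-\frac14,\frac14]$, and put
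$$
\phi(\theta)=\prod_i\phi_i(\theta_i),\qquad \phi_i(t)=e^{\mathrm i\omega_it}\beta\big((t-\theta_i^0)/\rho\big).
$$
For $j=b_i^*-1$, the exponential equals one on the nodes of $I_j$. Thus $I_j(\phi_i)\ge c\rho$ by (2.1).

For $j\ge b_i^*$, its values on the nodes form a geometric sequence with ratio $\exp(\mathrm i\pi z_i2^{b_i^*-j})$. Since $z_i$ is odd, the partial sums are $O(2^j/N)$. Summation by parts and (2.1) give $|I_j(\phi_i)|\le C/N$.

For all $j$, Step 2 and (2.2) give $|\Delta_j(\phi_i)|\le C\min\{\rho,2^{-j}N\}$. Therefore
$$
|\Delta_{b_i^*}(\phi_i)|\ge c\rho,\qquad \sum_{j>b_i^*}|\Delta_j(\phi_i)|\le\frac{C\ell}N,\qquad \sum_{j\ge0}|\Delta_j(\phi_i)|\le C\ell\rho .
$$
Every $b\ne b^*$ with $|b|>\ell$ has $b_i>b_i^*$ for some $i$. For large $\ell$ it follows that
$$
|(\nu-S_\ell)(\phi)|\ge c\rho^d-C\ell^d\rho^{d-1}/N\ge c'\rho^d. \tag{A.2}
$$

*Step 4: transfer to the target.* Let $A(y)=\theta^0+D\Theta(y^0)(y-y^0)$ and $f_Q=\phi\circ A$. We have $|A-\Theta|\le C\rho^{1+\alpha}$ within distance $C\rho$ of $y^0$. So $f_Q$ is supported in $\Theta^{-1}(Q)$, and
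$$
\|f_Q\circ\Theta^{-1}-\phi\|_\infty\le CN\rho^{1+\alpha}\le C\ell^{-d-1}.
$$
By (A.1) and (A.2), $\varepsilon_\ell(\Phi,f_Q)\ge c\rho^d$.

The frequency of $f_Q$ in the variable $y_1$ is $|\omega\cdot\partial_1\Theta(y^0)|\le CN\rho^\alpha\le C/\rho$. Its other frequencies are $O(N)$. Hence
$$
\|f_Q\|_{C^k_{\rm mix}}\le C\rho^{-k}N^{(d-1)k}.
$$

*Step 5: summation.* The functions $f_Q$ have disjoint supports. Multiply them by unimodular constants so that their signed errors are positive, add them, and take the real part. The result obeys the same norm bound and has error at least $c\rho$. After normalization, the error is at least
$$
c\rho^{k+1}N^{-(d-1)k}\ge c\,\ell^{-(d+1)(k+1)}N^{-dk+\frac{k\alpha-1}{1+\alpha}} .
$$
Since $N^d\le2m$ and $\ell\le\log_2m$, this proves Theorem 3.1. ∎

## Appendix B. Auxiliary Results

### B.1. Balancing

*Proof of Lemma 4.2.* Center the $Z_i$ and divide them by two, so that still $\|Z_i\|_1\le1$. Put $W_i=Z_1+\dots+Z_i$, $\ b=4\eta^{-1}\log(8nN)$, and $K=b/\eta\ge6$. Let $A_i$ be the event that $\|W_j\|_\infty\le b$ for all $j<i$.

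Draw the $\omega_i$ successively. On $A_i$, use the density $1-\langle W_{i-1},Z_i\rangle/K$ relative to the original law. Off $A_i$, use the original law. All these densities lie in $[1-\eta,1+\eta]$. Write $\widetilde{\mathbb E}$ for expectation under this process. We claim that
$$
\widetilde{\mathbb E}\big[1_{A_i}e^{\langle u,W_i\rangle}\big]\le e^{K|u|^2}\qquad(|u|\le1). \tag{B.1}
$$

Let $X=\langle u,Z_i\rangle\in[-1,1]$ and $u'=u-K^{-1}\mathbb E[Z_i(e^X-1)]$. On $A_i$, the inequality $t\le e^{t-1}$ gives
$$
\widetilde{\mathbb E}\big[e^{\langle u,W_i\rangle}\mid\omega_1,\dots,\omega_{i-1}\big]\le\exp\big(\langle u',W_{i-1}\rangle+\mathbb Ee^X-1\big)\le\exp\big(\langle u',W_{i-1}\rangle+\tfrac34\mathbb EX^2\big).
$$
On $[-1,1]$ we have $X(e^X-1)\ge\frac58X^2$ and $(e^X-1)^2\le3X^2$. Thus
$$
K|u'|^2\le K|u|^2-\big(\tfrac54-\tfrac3K\big)\mathbb EX^2\le K|u|^2-\tfrac34\mathbb EX^2 .
$$
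In particular $|u'|\le1$, and (B.1) follows by induction since $A_i\subset A_{i-1}$.

Take for $u$ the coordinate vectors multiplied by $\pm\eta/2$. A union bound over the first exit time shows that $\max_i\|W_i\|_\infty>b$ has probability at most $2nNe^{-b\eta/4}=\frac14$.

The bounds on the densities also give
$$
\widetilde{\mathbb E}\big[e^{\pm\eta Y_{i,E}}\mid\omega_1,\dots,\omega_{i-1}\big]\le\exp\big((\pm\eta+3\eta^2)\mathbb EY_{i,E}\big).
$$
So the bound for a given $E$ fails with probability at most $2e^{-\eta^2L_E}$. The total probability of failure is at most $\frac12$. ∎

### B.2. Approximation and Expansion

*Proof of Lemma 5.2.* (a) Let $\mathcal I_j$ be piecewise Lagrange interpolation of degree $k$ on the mesh of width $2^{-j}$, with $\mathcal I_{-1}=0$. In setting (D), replace $\mathcal I_j$ by zero while $2^{-j}>\frac12\operatorname{dist}(K,\partial[0,1]^d)$. The operator $\mathcal I_j-\mathcal I_{j-1}$ has norm at most $C2^{-kj}$ from $C^k$ to $C^0$. Applying this in each variable gives
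$$
\Big\|\bigotimes_i(\mathcal I_{b_i}-\mathcal I_{b_i-1})f\Big\|_\infty\le C2^{-k|b|}\|f\|_{C^k_{\rm mix}} .
$$
Let $p$ be the sum of these terms over $|b|\le n_\ell$. It belongs to $W_\ell$ for large $\ell$, and summing the tail gives the error bound. The Lipschitz bound follows from Markov's inequality on cells of width $2^{-n_\ell}$.

(b) Define a projection $\Pi_j\colon L^1[0,1]\to\mathcal X_j$ as in [19]. The coefficient of a Lagrange basis function is the value at its node of the $L^2$-projection onto polynomials of degree $\le q_\ell$ on an adjacent cell. Then $\|\Pi_j\|_{L^1\to L^1}\le\Lambda$, and
$$
\|\Pi_jF-F1_{[\delta_\ell,1-\delta_\ell]}\|_1\le\Lambda2^{-j}\|F\|_{W^{1,1}}.
$$
Away from $\delta_\ell$ and $1-\delta_\ell$, this follows from local reproduction of constants and Poincaré's inequality. The $O(1)$ remaining cells contribute at most $\Lambda2^{-j}\|F\|_\infty$.

Put $\Pi_{-1}=0$ and $\mathcal D_b=\bigotimes_i(\Pi_{b_i}-\Pi_{b_i-1})$. It follows that
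$$
\|\mathcal D_bF\|_1\le\Lambda\min\big\{\|F\|_1,\ 2^{-\max_ib_i}\|F\|_{W^{1,1}}\big\}. \tag{B.2}
$$
Moreover, $p=\sum_{|b|\le n_\ell}\mathcal D_bp$ for $p\in W_\ell$, by telescoping on each tensor product space.

Let $P=p\circ\Psi$. Transfer (5.2) to the cube, using $T^{-1}$ in setting (D) and $(\Psi|_{\Omega_\ell})^{-1}$ in setting (F). This gives $p=p^{(0)}+p^{(1)}$ with
$$
\|p^{(0)}\|_1+r\|\nabla p^{(1)}\|_1\le C|P|_r.
$$
In setting (D), $p^{(1)}$ vanishes on the boundary because $r\le\ell^{-3}$. In setting (F), subtract the mean of $p^{(1)}$ from both $p$ and $p^{(1)}$. In either case $\|p^{(1)}\|_{W^{1,1}}\le C\|\nabla p^{(1)}\|_1$. By (B.2),
$$
\min\{1,r2^{\max_ib_i}\}\,\|\mathcal D_bp\|_1\le\Lambda|P|_r .
$$
Expand $\mathcal D_bp$ in its Lagrange basis. Norm equivalence on each cell gives $2^{-|b|}\sum|c_\psi|\le\Lambda\|\mathcal D_bp\|_1$. Summing over $b$ proves the claim. ∎

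### B.3. Level Sets

*Proof of Lemma 5.3.* By homogeneity it suffices to consider $P\in V_\ell$ with $|P|_a=1$. Put $F(u,z)=P(u+z)-P(u)$. Since $\int F\,d\pi=0$, we have $\int F_+\,d\pi=\frac12$.

In setting (D), $F$ vanishes unless $u\in\Omega_\ell$. In setting (F), $P$ is invariant under the reflections $u_i\mapsto\frac12-u_i$, and the $2^d$ reflected copies of $\Omega_\ell$ tile the torus. In both cases,
$$
\int_{\{u\in\Omega_\ell\}}F_+\,d\pi\ge2^{-d-1}.
$$

By Lemma 5.2(b) and (5.1), we can write $F=\sum_\psi\xi_\psi F_\psi$ with
$$
\sum_\psi|F_\psi|\le1,\qquad \sum_\psi|\xi_\psi|\le A:=\Lambda D_\ell.
$$
Here $F_\psi$ is a multiple of $\psi(u+z)-\psi(u)$ that does not depend on $P$. In particular, $|F|\le A$. Among the $O(\ell)$ powers of two $\lambda\in[2^{-d-2},A]$, one therefore satisfies
$$
\lambda\,\pi(u\in\Omega_\ell,\ F>\lambda)\ge c/\ell .
$$

Round each $\xi_\psi$ toward zero to a multiple of $\lambda/4$. The resulting function $\tilde F$ satisfies $|F-\tilde F|\le\lambda/4$. Put $E=\{u\in\Omega_\ell,\ \tilde F>\lambda/2\}$. Then $F>\lambda/4$ on $E$, and $\pi(E)\ge c/(\ell\lambda)$. The family of all sets obtained in this way satisfies (b).

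For given $\lambda$, the set $E$ is determined by an integer vector with at most $4^\ell$ coordinates whose absolute values sum to at most $4A/\lambda$. There are at most $\exp(C\ell A/\lambda)$ such vectors. Hence
$$
\sum_Ee^{-\ell^3A\pi(E)}\le\sum_\lambda e^{(C\ell-c\ell^2)A/\lambda}\le2^{-\ell},
$$
which is (a).

Finally, $1_E\le4|F|/\lambda\le C\ell\,\pi(E)|F|$. By (5.1) and Lemma 5.2(b),
$$
\int_{\{u\in O,\ u+z\in O\}}|F|\,d\pi\le\Lambda\sum_\psi|c_\psi|t_\psi(a)\,\nu(O\cap B_\psi)\le\Lambda\max_\psi\frac{\nu(O\cap B_\psi)}{v_\psi}.
$$
This proves (c). ∎
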